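\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\reg}{reg}

\begin{document}
\title{Shortest Path Edge Interdiction on Interval Graphs:
An Approximation Scheme and NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Shortest Path Edge Interdiction on Interval Graphs}
\institute{}
\maketitle

\begin{abstract}
In the length-bounded cut problem, an interdictor deletes as few edges as possible from an unweighted graph in order to raise the distance between two given vertices to a given threshold. The problem is polynomially solvable on proper interval graphs, and its vertex deletion version is polynomially solvable on all interval graphs. We determine the complexity and the approximability of the edge version on interval graphs. We give a deterministic polynomial-time approximation scheme, with running time $n^{\bigO(1/\eps^6)}$. We also prove that the problem is NP-complete, so that no fully polynomial scheme exists unless $\mathrm{P}=\mathrm{NP}$. For the most vital edges problem on interval graphs, it follows that the best distance achievable with $k$ deletions is NP-hard to compute, but can be reached in polynomial time with $(1+\eps)k$ deletions for every fixed $\eps>0$.
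\end{abstract}

\section{Introduction}

Shortest path interdiction measures how vulnerable a connection in a network is. An \emph{interdictor} removes a few elements of a graph, and the \emph{network owner} then travels from $s$ to $t$ along a shortest remaining path. On general graphs the interdictor's task is hard, which has led to a search for graph classes where it is easy.

Interval graphs are a natural candidate. Hoang, Lendl and Wulf~\cite{HLW} showed that an optimal attack on an interval graph can be found in time $\bigO(n^4)$ if the interdictor deletes vertices or, more generally, shrinks intervals. Much less is known about the classical attack, the deletion of edges. Bazgan et al.~\cite{Bazgan} conjectured that it is tractable on \emph{proper} interval graphs, where no interval contains another. Bentert, Heeger and Knop~\cite{BHK} confirmed this. The case of arbitrary interval graphs was left open.

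In this paper, we settle this case. Edge interdiction on interval graphs is NP-complete, and it has a polynomial-time approximation scheme (PTAS).

\subsection{The Edge Interdiction Problem}

An instance of the \emph{length-bounded cut problem} consists of a simple graph $G=(V,E)$ on $n$ vertices, two distinct \emph{terminals} $s,t\in V$, and a positive integer $D$. The goal is to compute
\[
\OPT=\min\{|F| : F\subseteq E,\ \dist_{G-F}(s,t)\ge D\}.
\]
The decision version asks whether $\OPT\le k$ for a given \emph{budget} $k$. In the \emph{most vital edges problem}, $k$ is given and $D$ is to be maximized. Throughout the paper, all edges have unit length and unit deletion cost, and $D$ and $k$ are part of the input.

Deleting a vertex or shrinking an interval leaves an interval graph, and the algorithm of~\cite{HLW} depends on this. Deleting edges does not. For example, a long interval may keep its edges at any one place along its length and lose all the others. Such intervals tie together decisions that are made far apart on the line.

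\subsection{Related Work}

Bar-Noy, Khuller and Schieber~\cite{BKS} proved that finding most vital edges or nodes is NP-hard. For the length-bounded cut problem, Baier et al.~\cite{Baier} gave an approximation ratio of $\bigO(\min\{D,n^{2/3}\})$. We know of no better published ratio for interval graphs. Lee~\cite{Lee} showed that, under the Unique Games Conjecture (UGC), general graphs admit no constant ratio, even if both the budget and the distance may be missed by constant factors. The problem stays NP-hard on split graphs and on bipartite graphs~\cite{Bazgan}.

The work closest to ours is~\cite{BHK}. Our first step, in Section~\ref{sec:order}, follows it in discarding the intervals beyond the terminals and in making distances monotone along the line. For nested intervals such monotonicity says nothing, and the rest of our algorithm deals with them.

Some of our tools have a history elsewhere. Grouping by quantiles is familiar from bin packing~\cite{FL}. Splitting an interval graph at a largest cluster was used for clique partitioning by Gijswijt, Jost and Queyranne~\cite{GJQ}, and the resulting hierarchy is a Cartesian tree~\cite{Vuillemin}. Large classes of twins joined by long intervals appear in the hardness proof for maximum cut on interval graphs~\cite{Adhikary}. That problem has an approximation scheme with additive error $\eps|E|$~\cite{AA}. An error of this size is too large for our purpose, since $\OPT<n$.

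\subsection{Our Contribution}

\begin{theorem}\label{thm:ptas}
There is a deterministic algorithm which, given an instance of the length-bounded cut problem on an interval graph and $0<\eps\le1$, finds a feasible set of at most $(1+\eps)\OPT$ edges in time $n^{\bigO(1/\eps^6)}$.
\end{theorem}

\begin{theorem}\label{thm:hard}
The decision version of the length-bounded cut problem is NP-complete on interval graphs.
\end{theorem}

As $\OPT$ is an integer below $n$, Theorem~\ref{thm:hard} excludes a fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Running the algorithm of Theorem~\ref{thm:ptas} for $D=1,\dots,n$ gives the following.

\begin{corollary}
Given an interval graph, terminals $s,t$, a budget $k$ and $0<\eps\le1$, one can find in time $n^{\bigO(1/\eps^6)}$ at most $(1+\eps)k$ edges whose deletion makes the $s$-$t$-distance at least as large as the deletion of any $k$ edges does.
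\end{corollary}

Table~\ref{tab:overview} compares these results with the known ones.

\begin{table}
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|lll}
graph class & vertices, exact & edges, exact & edges, approximate\\
\hline
proper interval & in P \cite{HLW} & in P \cite{BHK} & ratio $1$\\
interval & in P \cite{HLW} & \textbf{NP-complete} & \textbf{PTAS}\\
all graphs & NP-complete \cite{BKS} & NP-complete \cite{BKS} & no constant (UGC) \cite{Lee}
\end{tabular}
\caption{Raising the $s$-$t$-distance by deletions. New results are in bold.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

We fix a representation of $G$ by closed intervals $I_v=[a_v,b_v]$, which can be computed in linear time~\cite{BL}. We call $a_v$ the \emph{startpoint} and $b_v$ the \emph{endpoint} of $v$. Outside Section~\ref{sec:hard}, we assume that these $2n$ numbers are distinct. We say that $u$ is \emph{left of} $v$, and $v$ is \emph{right of} $u$, if $b_u<a_v$. The closed neighborhood of $v$ is $N[v]$. We write $E(U)$ for the set of edges inside $U$, and $E(A,B)$ for the set of edges between $A$ and $B$. Since a distance of at least $n$ is infinite, we may assume $D\le n$.

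A \emph{labeling} is a map $\ell\colon V\to\{0,\dots,D\}$ with $\ell(s)=0$ and $\ell(t)=D$. Its \emph{layers} are the sets $\ell^{-1}(c)$. Two labels are \emph{close} if they differ by at most one. An edge is \emph{kept} if the labels of its vertices are close, and \emph{cut} otherwise. The number of cut edges is $\cost(\ell)$.

\begin{lemma}
The cut edges of a labeling form a feasible set, and $\OPT$ is the minimum cost of a labeling.
\end{lemma}
\begin{proof}
An $s$-$t$-path of kept edges has length at least $D$. Conversely, if $F$ is feasible, then $\ell(v)=\min\{D,\dist_{G-F}(s,v)\}$ is a labeling that cuts only edges of $F$.
\qed\end{proof}

\section{Ordering the Labels}\label{sec:order}

An \emph{inversion} of $\ell$ is a pair $(v,u)$ such that $v$ is left of $u$ and $\ell(v)>\ell(u)$. An instance is \emph{trimmed} if no vertex is left of $s$ or right of $t$.

\begin{lemma}\label{lem:order}
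In a trimmed instance, every labeling can be transformed in polynomial time into a labeling without inversions and of no greater cost.
\end{lemma}
\begin{proof}
The operation $\textsc{lower}(u)$ replaces $\ell(v)$ by $\min\{\ell(v),\ell(u)\}$ for all $v$ left of $u$. The operation $\textsc{raise}(v)$ replaces $\ell(u)$ by $\max\{\ell(u),\ell(v)\}$ for all $u$ right of $v$. Neither changes the label of a terminal. For an inversion $(v,u)$, let $N_{vu}(c)$ be the number of common neighbors of $v$ and $u$ whose label is close to $c$.

Consider $\textsc{lower}(u)$, and let $L$ be the set of vertices left of $u$. A kept edge inside $L$ remains kept. The neighbors of $v\in L$ outside $L$ are exactly the common neighbors of $v$ and $u$. Hence the cost grows by at most
\[
\sum_{v:\ (v,u)\text{ inversion}}\bigl(N_{vu}(\ell(v))-N_{vu}(\ell(u))\bigr).
\]
In the same way, $\textsc{raise}(v)$ increases the cost by at most
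\[
\sum_{u:\ (v,u)\text{ inversion}}\bigl(N_{vu}(\ell(u))-N_{vu}(\ell(v))\bigr).
\]
Summed over all operations that change $\ell$, these bounds give zero. So if there is an inversion, some operation changes $\ell$ without increasing the cost.

This operation removes an inversion, and we claim that it creates none. By symmetry, let it be $\textsc{lower}(u)$, and let $v'$ be left of $u'$. If $u'\in L$, then $v'\in L$, and the same nondecreasing map is applied to both labels. Otherwise $\ell(u')$ is unchanged and $\ell(v')$ does not grow. Thus at most $n^2$ operations are needed.
\qed\end{proof}

The next lemma is an approximation-preserving form of an observation in~\cite{BHK}.

\begin{lemma}\label{lem:trim}
It suffices to prove Theorem~\ref{thm:ptas} for trimmed instances.
\end{lemma}
\begin{proof}
The case $D\le2$ is trivial, so let $D\ge3$. If $I_s\subseteq I_t$, there are $\deg(s)$ edge-disjoint $s$-$t$-paths of length at most two, so isolating $s$ is optimal. The case $I_t\subseteq I_s$ is symmetric. Otherwise we may assume, after a reflection, that $a_s<a_t$ and $b_s<b_t$. Obtain $G'$ by deleting all vertices left of $s$ or right of $t$. This preserves the degrees of $s$ and $t$ and does not increase the optimum.

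Let $\ell$ be a labeling of $G'$, which by Lemma~\ref{lem:order} has no inversions. If $\cost(\ell)\ge\min\{\deg(s),\deg(t)\}$, we isolate a terminal of minimum degree. Otherwise we extend $\ell$ to $G$ at no cost, as follows.

Suppose some $w$ with $b_t\in I_w$ has $\ell(w)\le D-3$. Then $wt$ is cut. Let $y\ne w$ be a neighbor of $t$. If $y$ is adjacent to $w$, then $yw$ or $yt$ is cut. If not, $y$ is left of $w$, so $\ell(y)\le\ell(w)$ and $yt$ is cut. This gives $\deg(t)$ cut edges, a contradiction. Hence all intervals containing $b_t$ have label at least $D-2$, and the vertices right of $t$ can be labeled $D-1$. Symmetrically, those left of $s$ can be labeled $1$.
\qed\end{proof}

\section{The Approximation Scheme}

In this section, we prove Theorem~\ref{thm:ptas} for a trimmed instance. Put $\delta=\eps/400$ and $K=\lceil\delta^{-3}\rceil$.

\subsubsection{The idea.}
We define a polynomial family of vertex sets that depends only on the input. We then modify an optimal labeling until it can be assembled from members of this family by dynamic programming.

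The main tool is a compression lemma for labelings with few values. It applies directly to intervals that meet few layers. An interval that meets many layers has many possible labels, but we show that only one binary choice has to be approximated for it. An error in this choice moves the interval to a distant label, and a stability lemma shows that such errors hardly reinforce each other.

\subsection{Basic Sets}

A \emph{rectangle} is a set of the form
\[
\{v\in V\setminus\{s,t\} : x\le a_v\le x',\ y\le b_v\le y'\}.
\]
Given a nonempty set $U\subseteq V$, sort it by startpoints and cut it into consecutive \emph{columns} of size $\lceil|U|/K\rceil$, the last one possibly smaller. Sorting by endpoints gives the \emph{rows} in the same way. The \emph{boxes} of $U$ are the nonempty intersections of a column and a row. There are at most $K^2$ of them.

A \emph{tiling} of a rectangle $P$ is a partition obtained in rounds, starting from $U_0=P$. In round $r$, some boxes of $U_r$ become \emph{tiles}. The other boxes are \emph{deferred}, and their union $U_{r+1}$ must satisfy $|U_{r+1}|\le|U_r|/2$. The process ends when nothing is deferred.

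A \emph{basic set} is a union of tiles of one tiling, or one of the sets $\{s\}$ and $\{t\}$. In particular, rectangles are basic. There are $\bigO(n^4)$ rectangles and at most $1+\log_2n$ rounds. In each round, every box is included, excluded or deferred. So all basic sets can be listed in time $n^{\bigO(K^2)}$.

\begin{lemma}[Compression]\label{lem:compress}
Let $P$ be a rectangle and let $\lambda\colon P\to\mathbb Z$ take at most five values. There is a tiling of $P$, and for each tile $A$ a probability distribution on $\lambda(A)$, with the following property. If $\lambda'$ gives all members of each tile one value drawn from its distribution, then for all $j$ and $x$,
\begin{align}
\Ex\,|\{v\in P:\lambda'(v)\ge j,\ a_v\le x\}|&\le(1+7\delta)\,|\{v\in P:\lambda(v)\ge j,\ a_v\le x\}|,\label{eq:up}\\
\Ex\,|\{v\in P:\lambda'(v)\le j,\ b_v\ge x\}|&\le(1+7\delta)\,|\{v\in P:\lambda(v)\le j,\ b_v\ge x\}|.\label{eq:down}
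\end{align}
\end{lemma}
\begin{proof}
Apart from $\emptyset$ and $P$, there are at most four \emph{upper sets} $\{\lambda\ge j\}$ and at most four \emph{lower sets} $\{\lambda\le j\}$. A box $A$ is \emph{rich} in a set $T$ if $|A\cap T|\ge\delta|A|$.

Consider round $r$, and let $d_r=|U_r|$. If $d_r\le K$, all boxes are singletons and become tiles. Otherwise we do the following for each upper set $T$. We scan the columns by increasing startpoints and defer all boxes of the current column that are rich in $T$. The scan stops when the boxes it has deferred have total size at least $\delta d_r$, or when no column is left. For each lower set we do the same with the rows, by decreasing endpoints. At most $8(\delta+2/K)d_r\le d_r/2$ vertices are deferred, so this defines a tiling.

For a tile $A$, choose $\theta\in[\delta,1-\delta]$ uniformly, and take the $\lceil\theta|A|\rceil$-th smallest value of $\lambda$ on $A$, counted with multiplicity.

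We prove (\ref{eq:up}); the proof of (\ref{eq:down}) is symmetric. Let $T=\{\lambda\ge j\}$ and $\tau=|\{v\in T:a_v\le x\}|$. If $T=\emptyset$ or $T=P$, there is nothing to prove. A tile $A$ receives a value of at least $j$ with probability at most $|A\cap T|/((1-2\delta)|A|)$, and with probability zero if it is not rich in $T$. So the tiles whose startpoints are all at most $x$ contribute at most $\tau/(1-2\delta)\le(1+3\delta)\tau$ to the left side.

Any other contributing tile is rich in $T$ and has startpoints on both sides of $x$. Let $r$ be the first round that creates such a tile. The scan for $T$ stopped before the column of this tile. Hence the earlier columns contain at least $\delta^2d_r$ members of $T$, and $\tau\ge\delta^2d_r$. In every round $r'\ge r$, the tiles in question lie in a single column, and they exist only if $d_{r'}>K$. Their total size is therefore at most $\sum_{r'\ge r}2d_{r'}/K\le4d_r/K\le4\delta\tau$.
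\qed\end{proof}

\begin{corollary}\label{cor:linear}
Let $P$ be a rectangle and $\varphi,\psi\colon P\to\mathbb R_{\ge0}$, where $\varphi(v)$ is nonincreasing in $a_v$ and $\psi(v)$ is nondecreasing in $b_v$. Then some basic set $Y\subseteq P$ satisfies
\[
\sum_{v\in Y}\psi(v)+\sum_{v\in P\setminus Y}\varphi(v)\le(1+7\delta)\sum_{v\in P}\min\{\varphi(v),\psi(v)\}.
\]
\end{corollary}
\begin{proof}
Put $\lambda(v)=0$ if $\psi(v)\le\varphi(v)$, and $\lambda(v)=1$ otherwise. The function $\varphi$ is a nonnegative combination of indicators of sets $\{a_v\le x\}$, and $\psi$ is one of indicators of sets $\{b_v\ge x\}$. By Lemma~\ref{lem:compress}, the set $Y=\{\lambda'=0\}$ satisfies the inequality in expectation.
\qed\end{proof}

\subsection{The Structure of an Optimal Labeling}

Take an optimal labeling without inversions. Let $\kappa(x)$ be the largest label of a vertex $u$ with $b_u\le x$, or $0$ if there is none. The function $\kappa$ is nondecreasing. The \emph{span} of $v$ is the range of labels $[\kappa(a_v),\kappa(b_v)]$. A labeling is \emph{compatible} if it gives every vertex a label from its span. The labeling just taken is compatible, and no compatible labeling has an inversion. From now on, $\ell$ is a compatible optimal labeling whose sum of labels is minimum.

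Let $h_c$ be the number of vertices whose label under $\ell$ is close to $c$. Let $g_v(c)\le h_c$ be the number of these vertices in $N[v]$. We use two kinds of linear order on the labels:
\begin{itemize}
\item $c$ \emph{outranks} $c'$ if $h_c>h_{c'}$, or if $h_c=h_{c'}$ and $c<c'$;
\item $v$ \emph{prefers} $c$ to $c'$ if $g_v(c)>g_v(c')$, or if $g_v(c)=g_v(c')$ and $c<c'$.
\end{itemize}
The two dummy labels $-1$ and $D+1$ outrank all others. The \emph{favorite} of $v$ in a set of labels is the one it prefers most. If $v$ has span $[p,q]$, the labels in $[p+2,q-2]$ are \emph{inner} for $v$.

\begin{lemma}\label{lem:facts}
Let $v\notin\{s,t\}$ have span $[p,q]$.
\begin{itemize}
\item[(a)] The label $\ell(v)$ is the favorite of $v$ in $[p,q]$.
\item[(b)] A vertex $w$ with $\ell(w)<q$ is in $N[v]$ if and only if $b_w>a_v$. A vertex $w$ with $\ell(w)>p$ is in $N[v]$ if and only if $a_w<b_v$. Every $w$ with $p<\ell(w)<q$ is in $N[v]$.
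\item[(c)] If $c$ is inner for $v$, then $g_v(c)=h_c$, and $v$ prefers $c$ to every label that $c$ outranks.
\end{itemize}
\end{lemma}
\begin{proof}
Moving $v$ to label $c$ increases the number of kept edges by at least $g_v(c)-g_v(\ell(v))$, so (a) follows from the choice of $\ell$. If $\ell(w)<q$, then $\kappa(a_w)<\kappa(b_v)$, and so $a_w<b_v$. Likewise, $\ell(w)>p$ implies $b_w>a_v$. This gives (b), and (c) follows from (b).
\qed\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Let $\ell'$ be a compatible labeling that differs from $\ell$ exactly on a set $X$, with $|\ell'(v)-\ell(v)|\ge2$ for all $v\in X$. For $Z\subseteq X$, define the \emph{regret} $\reg(Z)=\sum_{v\in Z}\bigl(g_v(\ell(v))-g_v(\ell'(v))\bigr)$. Then
\[
\cost(\ell')\le\OPT+13\reg(X).
\]
\end{lemma}
\begin{proof}
Let $\sigma(c,c')$ be $1$ if $c$ and $c'$ are close, and $0$ otherwise. If we start from $\ell$ and move only the vertices of $Z\subseteq X$, the cost grows by exactly
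\begin{equation}\label{eq:move}
\reg(Z)-|Z|+\sum_{uv\in E(Z)}\Delta_{uv},
\end{equation}
where
\[
\Delta_{uv}=\sigma(\ell'(u),\ell(v))+\sigma(\ell(u),\ell'(v))-\sigma(\ell(u),\ell(v))-\sigma(\ell'(u),\ell'(v)).
\]
The term $-|Z|$ appears because $v$ itself is counted in $g_v(\ell(v))$ but not in $g_v(\ell'(v))$.

Let $O_c=\{v\in X:\ell(v)=c\}$ and $J_c=\{v\in X:\ell'(v)=c\}$. Suppose $Z$ is a clique contained in $O_c$ or in $J_c$. Then $\Delta_{uv}\le-1$ for all its edges. As $\ell$ is optimal, (\ref{eq:move}) is nonnegative, so $\reg(Z)\ge|Z|+\binom{|Z|}2\ge|Z|^2/2$.

The span of a vertex in $O_c\cup J_c$ contains $\{c-1,c\}$ or $\{c,c+1\}$. Vertices whose spans share two labels are adjacent. So each of $O_c$ and $J_c$ splits into two cliques, which gives $|O_c|^2\le4\reg(O_c)$ and $|J_c|^2\le4\reg(J_c)$. Consequently,
\[
\sum_{uv\in E(X)}\Delta_{uv}\le\sum_{|c-c'|\le1}|J_c||O_{c'}|\le\frac32\sum_c\bigl(|J_c|^2+|O_c|^2\bigr)\le12\reg(X).
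\]
Now apply (\ref{eq:move}) with $Z=X$.
\qed\end{proof}

\subsection{Long Intervals}

A vertex $v\notin\{s,t\}$ with span $[p,q]$ is \emph{long} if $q-p\ge5$, and \emph{short} otherwise. The span of a long vertex consists of its \emph{left pair} $\{p,p+1\}$, its inner labels, and its \emph{right pair} $\{q-1,q\}$. The \emph{top} of $v$ is the label of highest rank in its span. We now define a labeling $\ell_1$ by moving some long vertices.

Let $P_p$ be the set of long vertices whose span starts at $p$ and whose top is in the left pair. Let $p^*\le D+1$ be the smallest label beyond $p+1$ that outranks both $p$ and $p+1$. Then $P_p$ is given by $\kappa(a_v)=p$ and $p+5\le\kappa(b_v)<p^*$, so it is a rectangle. For $v\in P_p$ with span $[p,q]$, let $e(v)$ be its favorite in $\{p,p+1\}$, and let $f(v)$ be its favorite in $[p+4,q]$. Put
\[
\varphi(v)=g_v(e(v)),\qquad\psi(v)=g_v(f(v)),\qquad\eta_p=\max\{h_{p+2},h_{p+3}\}.
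\]
By Lemma~\ref{lem:facts}(b), $\varphi$ is nonincreasing in $a_v$ and $\psi$ is nondecreasing in $b_v$. Hence
\[
P'_p=\{v\in P_p:\varphi(v)\ge\eta_p,\ \psi(v)>\eta_p\}
\]
is a rectangle. Since $p+2$ and $p+3$ are inner, it consists of those $v\in P_p$ that prefer both $e(v)$ and $f(v)$ to these two labels. Apply Corollary~\ref{cor:linear} to $P'_p$ to obtain a basic set $Y_p$. Put $\ell_1(v)=e(v)$ for $v\in Y_p$, and $\ell_1(v)=f(v)$ for $v\in P'_p\setminus Y_p$.

Symmetrically, let $\bar P_q$ be the rectangle of long vertices whose span ends at $q$ and whose top is in the right pair. We treat it in the mirrored way, using the label sets $\{q-1,q\}$, $\{q-3,q-2\}$ and $[p,q-4]$. The rule for ties only affects which of the two inequalities is strict. All these rectangles are pairwise disjoint. Every vertex not relabeled so far has $\ell_1(v)=\ell(v)$.

By construction and Lemma~\ref{lem:facts}, every long vertex $v$ has the following property.
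\begin{itemize}
\item[$(\ast)$] If the top of $v$ is inner, it equals $\ell_1(v)$. Otherwise, $\ell_1(v)$ is either the favorite of $v$ in the pair containing the top, or the favorite of $v$ in the rest of its span.
\end{itemize}

\begin{lemma}\label{lem:long}
We have $\cost(\ell_1)\le(1+182\delta)\OPT$.
\end{lemma}
\begin{proof}
Let $v\in P'_p$. Then $\ell(v)\in\{e(v),f(v)\}$ and $g_v(\ell(v))=\max\{\varphi(v),\psi(v)\}$. By the choice of $Y_p$, the moved vertices of $P'_p$ have total regret at most $7\delta\sum_{v\in P'_p}\min\{\varphi(v),\psi(v)\}$.

Since $f(v)-e(v)\ge3$, no label is close to both $e(v)$ and $f(v)$. So $\ell$ cuts at least $\min\{\varphi(v),\psi(v)\}$ edges at $v$. The same holds in the mirrored case. Each cut edge is counted at most twice, so the total regret is at most $14\delta\,\OPT$. Lemma~\ref{lem:stable} gives the claim.
\qed\end{proof}

\subsection{Short Intervals}

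\begin{lemma}\label{lem:short}
There is a compatible labeling $\ell_2$ with $\cost(\ell_2)\le(1+\eps)\OPT$ that differs from $\ell_1$ only on short vertices, and in which the short vertices with any given span and label form a basic set.
\end{lemma}
\begin{proof}
The short vertices with a given span form a rectangle on which $\ell_1$ takes at most five values. Apply Lemma~\ref{lem:compress} to each of these rectangles, and draw the labels of all tiles independently. Leave the other labels as in $\ell_1$. This gives a random compatible labeling $\lambda$. Let $\lambda'$ be an independent copy of it.

For two labelings $\mu,\mu'$, define
\[
Q(\mu,\mu')=|\{(u,v)\in V^2:a_v<b_u,\ \mu'(v)\ge\mu(u)+2\}|.
\]
If $\mu$ has no inversions, then $Q(\mu,\mu)=\cost(\mu)$. A pair inside one tile never contributes to $Q(\lambda,\lambda)$, and the labels of any other pair are independent. Therefore
\[
\Ex\,Q(\lambda,\lambda)\le\Ex\,Q(\lambda,\lambda')\le(1+7\delta)\,\Ex\,Q(\lambda,\ell_1)\le(1+7\delta)^2Q(\ell_1,\ell_1).
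\]
The second inequality is (\ref{eq:up}), applied for fixed $\lambda$ and $u$ and summed over the rectangles. The third is (\ref{eq:down}), applied for fixed $v$. As $(1+7\delta)^2(1+182\delta)\le1+\eps$, Lemma~\ref{lem:long} shows that some outcome of $\lambda$ can serve as $\ell_2$.
\qed\end{proof}

\subsection{The Dynamic Program}

Write $V_c=\ell_2^{-1}(c)$. A \emph{block} is a pair $(i,j)$ with $-1\le i$ and $i+2\le j\le D+1$, such that both $i$ and $j$ outrank all labels strictly between them. Put $U_{ij}=\bigcup_{i<c<j}V_c$. Sets indexed by a nonexistent label are empty.

\begin{lemma}\label{lem:simple}
Each layer $V_c$, and each set $U_{ij}$ for a block $(i,j)$, is a Boolean combination of $\bigO(1)$ basic sets. The implied constant is absolute.
\end{lemma}
\begin{proof}
In this proof, we call such a combination \emph{bounded}. Let $L_p$ be the set of long vertices whose span starts at $p$ and whose label under $\ell_2$ is in their left pair. Define $R_q$ likewise for right pairs.

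\smallskip
\textbf{Step 1:} \emph{$L_p$ and $R_q$ are bounded.} We have
\[
L_p\cap P_p=Y_p\cup\{v\in P_p:\varphi(v)\ge\eta_p\ge\psi(v)\},
\]
and the last set is a rectangle. In the same way, $R_q\cap\bar P_q$ is bounded.

Let $v\in L_p\setminus P_p$ have span $[p,q]$, so that $p^*\le q$. By $(\ast)$, we have $v\in\bar P_q$, and the label of $v$ is its favorite in $[p,q-2]$. By Lemma~\ref{lem:facts}(c), $p^*$ is not inner for $v$. Hence $q\in\{p^*,p^*+1\}$.

Fix one of these two values of $q$. A vertex of $\bar P_q$ with span $[p,q]$ is in $L_p$ if and only if it is not in $R_q\cap\bar P_q$ and
\[
\max\{g_v(p),g_v(p+1)\}\ge\max\{h_c:p+2\le c\le q-2\}.
\]
This inequality is an upper bound on $a_v$. So $L_p$ is bounded, and symmetrically so is $R_q$. We have also seen that no inner label of a vertex in $L_p$ outranks both $p$ and $p+1$.

\smallskip
\textbf{Step 2:} \emph{$V_c$ is bounded.} The terminals form basic sets. The short vertices of $V_c$ have at most $15$ different spans, so they form a union of at most $15$ basic sets.

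A vertex $v\in L_p$ has its favorite label in $\{p,p+1\}$. By Lemma~\ref{lem:facts}(b),
\[
g_v(p+1)-g_v(p)=|\ell^{-1}(p+2)|-|\{w:\ell(w)=p-1,\ b_w>a_v\}|.
\]
So a threshold on $a_v$ decides between the two labels. It follows that $V_c\cap(L_{c-1}\cup L_c)$ is bounded, and symmetrically so is $V_c\cap(R_c\cup R_{c+1})$.

For the remaining vertices of $V_c$, the label $c$ is inner. By $(\ast)$, it is then their inner label of highest rank. Let $i<c<j$ be the labels nearest to $c$ that outrank it. The long vertices whose inner label of highest rank is $c$ are those whose span $[p,q]$ satisfies
\[
i-1\le p\le c-2\qquad\text{and}\qquad c+2\le q\le j+1.
\]
They form a bounded set $W$, namely a rectangle without the vertices of span $[c-2,c+2]$. A vertex of $W$ has label $c$ unless it is in $L_p$ or $R_q$. If it is in $L_p$, then $p$ or $p+1$ outranks $c$ by Step~1, so $p\le i$. If it is in $R_q$, then $q\ge j$. So the remaining part of $V_c$ is $W\setminus(L_{i-1}\cup L_i\cup R_j\cup R_{j+1})$.

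\smallskip
\textbf{Step 3:} \emph{$U_{ij}$ is bounded for each block $(i,j)$.} Let $v\in V_c$ with $i+2\le c\le j-2$. Then $v$ is not a terminal. We claim that its span $[p,q]$ lies in $[i-2,j+2]$. This is clear if $v$ is short.

Suppose that $v$ is long and $p\le i-2$. Then $i$ is inner for $v$ and outranks $c$, so $v$ prefers $i$ to $c$. By $(\ast)$, the top of $v$ must be close to $c$. It thus lies strictly between $i$ and $j$ and is outranked by $i$, a contradiction. The bound on $q$ is symmetric.

Let $P$ be the rectangle of vertices whose span lies in $[i-2,j+2]$. The claim gives
\[
U_{ij}=(P\cup V_{i+1}\cup V_{j-1})\setminus(V_{i-2}\cup V_{i-1}\cup V_i\cup V_j\cup V_{j+1}\cup V_{j+2}),
\]
which is bounded by Step~2.
\qed\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:ptas}.}
Let $C$ be the constant of Lemma~\ref{lem:simple}, and let $\mathcal F$ be the family of all Boolean combinations of at most $2C$ basic sets. It can be listed in time $n^{\bigO(K^2)}$ without knowledge of $\ell$ or $\kappa$.

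We compute values $\Psi(i,j,U,A,B)$ for $0\le i\le j\le D$ and $U,A,B\in\mathcal F$. Put $\Psi(i,i,U,U,U)=|E(U)|$, provided that $s\in U$ if $i=0$, and $t\in U$ if $i=D$. All other entries with $i=j$ are $-\infty$. For $i<j$, put
\begin{multline*}
\Psi(i,j,U,A,B)=\max\bigl\{\Psi(i,c,U_1,A,B')\\
+\Psi(c+1,j,U_2,A',B)+|E(B',A')|\bigr\}.
\end{multline*}
The maximum ranges over $i\le c<j$ and $U_1,U_2,A',B'\in\mathcal F$ such that $U$ is the disjoint union of $U_1$ and $U_2$. By induction, a finite entry is the number of edges in $E(U)$ kept by some assignment of labels from $[i,j]$ to $U$, with first layer $A$ and last layer $B$. We output the labeling that belongs to the largest entry $\Psi(0,D,V,A,B)$.

The pair $(-1,D+1)$ is a block. If $c$ has the highest rank inside a block $(i,j)$, then each of $(i,c)$ and $(c,j)$ is a block or has no label inside. By Lemma~\ref{lem:simple}, the recursion can assemble $U_{ij}$ by joining $U_{ic}$ with $V_c$, and then the result with $U_{cj}$. So $\ell_2$ is among the labelings considered, and the output has cost at most $(1+\eps)\OPT$. The running time is $n^{\bigO(K^2)}=n^{\bigO(1/\eps^6)}$. Lemma~\ref{lem:trim} completes the proof.
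\qed

\section{NP-Completeness}\label{sec:hard}

In this section, we prove Theorem~\ref{thm:hard}. The notation introduced in the previous section is no longer used.

\subsubsection{The idea.}
We encode the maximization of a quadratic function of Boolean variables. Each variable is stored in three \emph{switches}, far from the origin. Nested \emph{wires} carry its value to \emph{relays} near the origin. There, a \emph{probe} evaluates the product of one literal from the left side and one from the right side.

An interval cannot meet a single member of a nested family without meeting all larger ones. We therefore represent each variable by several wires and relays, whose total effect does not depend on its value. Then only the variable at which an interval ends has any influence on it. The probes form two nested families, one choosing between the labels $-1,0$ and one between $0,1$. Two families are enough to encode a grid.

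\subsection{The Source Problem}

A \emph{literal} of a variable $x\in\{0,1\}$ is $x$ (\emph{positive}) or $1-x$ (\emph{negative}).

\begin{lemma}\label{lem:source}
The following problem is NP-hard. We are given an even number $M\ge4$, an integer $\tau$, and a function $\Phi$ of variables $x_1,\dots,x_{2m}\in\{0,1\}$, where $m=M^2$. We have to decide whether $\max\Phi\ge\tau$. Here $\Phi$ is a sum of linear terms $c_\nu x_\nu$ with integers $|c_\nu|\le3$, one per variable, and of products of two literals, such that:
\begin{itemize}
\item[(i)] the indices in a product differ by $M-1$ or $M+1$, and no pair of indices occurs in two products;
\item[(ii)] a variable that occurs negatively in a product occurs in exactly one further product, and there it is positive.
\end{itemize}
\end{lemma}
\begin{proof}
Deciding whether a planar graph $H$ of maximum degree three has an independent set of size $\tau$ is NP-complete~\cite{GJ}. In polynomial time, such a graph can be drawn in a grid of polynomial size, with its edges as internally disjoint grid paths~\cite{Valiant}. After scaling, every such path $w_0,\dots,w_r$ has $r\ge2$. Take one variable for each grid point, and put
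\[
\Phi=\sum_{v\in V(H)}x_v-\sum_{\text{paths}}\Bigl(\sum_{i=0}^{r-2}x_{w_i}(1-x_{w_{i+1}})+x_{w_{r-1}}x_{w_r}\Bigr).
\]
For fixed values at the ends of a path, the minimum of its bracket is $x_{w_0}x_{w_r}$. Hence $\max\Phi$ is the independence number of $H$. The identities $-x(1-x')=xx'-x$ and $-xx'=(1-x)x'-x'$ bring $\Phi$ into the required form. Only the variables $x_{w_{r-1}}$ occur negatively, so (ii) holds.

Choose an even $M$ such that all grid points $(\xi,\xi')$ satisfy $1\le\xi,\xi'<M-1$. Give $(\xi,\xi')$ the index $(M+1)\xi+(M-1)\xi'$. These indices are distinct, since $M+1$ and $M-1$ are coprime, and (i) holds. Unused indices up to $2M^2$ become dummy variables.
\qed\end{proof}

Variables with odd index belong to the \emph{left side}, and those with even index to the \emph{right side}. Positions on a side are described by a \emph{depth} in $(0,2m+1)$. The variable $x_\nu$ owns the depths in $(\nu-1,\nu+1)$ on its side.

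A product involves one variable from each side. Let their indices be $\nu<\nu'$. By (i), the numbers $d$ such that $x_\nu$ owns $d$ and $x_{\nu'}$ owns $d+M$ form an open unit interval with integer ends. Choose $d$ in it with fractional part $1/3$ if $\nu$ is odd, and $2/3$ if $\nu$ is even. We call $d$ and $d+M$ the \emph{shallow port} and the \emph{deep port} of the product. The ports at $x_\nu$ are distinct members of $\{\nu\pm1/3,\nu\pm2/3\}$.

We may replace a variable by its complement, absorbing the resulting constant in $\tau$. So by (ii) we may assume that, at each variable, the ports of positive literals have smaller depth than the port of a negative literal. Put $r_1=\nu-0.8$ and $r_3=\nu+0.8$. Choose $r_2\in\{\nu-0.5,\nu,\nu+0.5,\nu+0.7\}$ such that the positive ports are in $(r_1,r_2)$ and the negative one, if any, is in $(r_2,r_3)$.

The \emph{value} of a depth $d$ on a given side is $x_\nu$ if $d\in(r_1,r_2)$, and $1-x_\nu$ if $d\in(r_2,r_3)$, for a variable $x_\nu$ of that side. It is $0$ if no variable of that side owns $d$.

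\subsection{The Construction}

Let $N$ be a multiple of $60$ of size $\Theta(m^3)$, with a sufficiently large implied constant. Let $\Lambda=10m+10$ and $D=2\Lambda$. For symmetry, we shift the labels to $\{-\Lambda,\dots,\Lambda\}$. A \emph{bundle} of \emph{weight} $w$ is a set of $w$ vertices with the same interval.

The \emph{backbone} consists of the bundles $B_j=[j-3/4,j+3/4]$ for $|j|\le\Lambda$. Their weight is $N^5$ if $|j|\le\Lambda-2$, and $N^{10}$ if $|j|=\Lambda-1$. The bundles $B_{-\Lambda}$ and $B_\Lambda$ are the single vertices $s$ and $t$.

For a depth $d$, put
\[
y(d)=\frac32-\frac{2m+1-d}{5(2m+1)}\in(1.3,1.5),\qquad y'(d)=3-y(d)\in(1.5,1.7).
\]
We describe the right side. The left side is built in the same way from its own variables and then reflected at the origin. Statements about labels apply to it with the opposite sign.

For $j=4,\dots,10m+7$, there is a \emph{ramp} $[j-0.4,j+0.4]$ of weight $jN^4$. For the $i$-th variable $x_\nu$ of the side, put $c=10i$. Choose depths $w_1,\dots,w_4$ owned by $x_\nu$ with
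\[
w_1<r_1<w_2<r_2<w_3<r_3<w_4,
\]
and define the \emph{targets} $(f_1,f_2,f_3,f_4)=(c-1,c+1,c+4,c+6)$. We add the bundles in Table~\ref{tab:gadget}. Relays have depth $r_j$, and wires and pads have depth $w_j$. A wire meets exactly those relays and pads of its side that are not deeper than itself.

\begin{table}
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|l|l}
name & intervals & weights\\
\hline
switches & $[c-0.5,c+1.5]$, $[c+1.5,c+3.5]$, & $N^3$ each\\
 & $[c+3.5,c+5.5]$ & \\
stops & $[c-1.5,c-0.5]$, $[c+5.5,c+6.5]$ & $N^3/2$ each\\
wires & $[y'(w_j),f_j+0.7]$ for $j=1,\dots,4$ & $N^2,\ 2N^2,\ 2N^2,\ N^2$\\
pads & $[3/2,y'(w_j)]$ for $j=1,\dots,4$ & see (\ref{eq:pad})\\
relays & $[y(r_j),y'(r_j)]$ for $j=1,2,3$ & $N,\ 2N,\ N$
\end{tabular}
\caption{The bundles of one variable.}
\label{tab:gadget}
\end{table}

The two sides are joined by \emph{bridges}. A bridge with depth $d$ on the left and $d'$ on the right has the interval $[-y(d),y(d')]$. On each side, it meets exactly the relays that are not deeper than itself. There are three kinds of bridges.
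\begin{itemize}
\item For each product, a \emph{probe} of weight $1$ has the two ports as its depths.
\item For each $c_\nu\ne0$, a \emph{reader} of weight $|c_\nu|$ has depth $\nu$ on the side opposite to $x_\nu$. On the side of $x_\nu$, its depth is $\nu-0.75$ if $c_\nu>0$, and $\nu+0.75$ otherwise.
\item For $j=1,\dots,3m$, a \emph{ballast} has on each side the depth of the $j$-th deepest relay. Its weight is $N^2/2$ for $j=1$, and $N^2$ otherwise.
\end{itemize}
The two depths of a reader or ballast differ by less than $3$.

For every depth $d$ at which a bridge ends on a side, we add to this side an \emph{inner guide} $[y(d),3/2]$ and an \emph{outer guide} $[y(d),5/2]$ of depth $d$. Their weights are chosen such that the guides of depth at most $d$ have total weight
\begin{equation}\label{eq:guide}
N^3(d+M)\quad\text{(inner)},\qquad N^3d+\gamma(d)\quad\text{(outer)}.
\end{equation}
Here $\gamma(d)=0$ unless $d$ is the deep port of a probe. In that case $\gamma(d)=(R-R')/2$, where $R$ and $R'$ are the total weights of the relays that this probe meets on its shallow and its deep side. Depths of bridges are multiples of $1/60$ and $|\gamma(d)|=\bigO(mN)$, so all guides have positive integer weight.

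Finally, let $\Gamma=\bigO(mN^3)$ be the total weight of the outer guides of a side. We choose the weights of the pads such that every wire, with target $f$, satisfies
\begin{equation}\label{eq:pad}
(\text{weight of the pads it meets})+\Gamma+4N^4=3fN^4+\theta N^3.
\end{equation}
Here $\theta=1$ for the first and fourth wire of a variable, and $\theta=3/2$ for the other two. Targets are at least $9$ and increase with depth, so the pads also have positive integer weight. The graph has polynomial size.

\subsection{Correctness of the Reduction}

Every bundle outside the backbone starts and ends in an overlap of two consecutive backbone intervals. Its \emph{admissible} labels are the integers in its interval. For relays, pads and inner guides, which contain no integer, they are $1$ and $2$. Ramps, stops and outer guides have just one admissible label. A labeling is \emph{standard for} $x\in\{0,1\}^{2m}$ if it is constant on bundles and has the following properties.
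\begin{itemize}
\item[(S1)] $B_j$ has label $j$, and all other labels are admissible. Pads have label $2$, and inner guides have label $1$.
\item[(S2)] Readers and ballasts have label $0$. A probe has label $0$ or its \emph{deep label}, which is $1$ if its deep port is on the right, and $-1$ otherwise.
\item[(S3)] The switches, wires and relays of $x_\nu$ have the labels
\[
\begin{array}{c|c|c|c}
 & \text{switches} & \text{wires} & \text{relays}\\
\hline
x_\nu=0\ &\ (c,\ c+3,\ c+4)\ &\ (f_1,\ 3,\ f_3,\ 3)\ &\ (2,1,2)\\
x_\nu=1\ &\ (c+1,\ c+2,\ c+5)\ &\ (3,\ f_2,\ 3,\ f_4)\ &\ (1,2,1)
\end{array}
\]
\end{itemize}

\begin{lemma}\label{lem:standard}
Some optimal labeling is standard for some $x$.
\end{lemma}
\begin{proof}
Giving all members of a bundle the label of a member with the fewest cut edges to the outside does not increase the cost. So we take an optimal labeling that is constant on bundles. The \emph{gain} of a bundle at label $j$ is the total weight of the other bundles that it meets and whose label is close to $j$. Every bundle other than $s$ and $t$ has a label of maximum gain.

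\smallskip
\emph{Backbone, pads and guides.} The bundles outside the backbone have total weight $\bigO(m^2N^4)<N^5$, and they meet $B_j$ only for $|j|\le\Lambda-2$. So a labeling with label $j$ on every $B_j$ has cost $\bigO(m^3N^9)<N^{10}$. Cutting the edges between two consecutive backbone bundles costs at least $N^{10}$. Hence consecutive backbone labels are close, and $B_j$ has label $j$.

For every other bundle, the admissible labels are exactly those of maximum gain from the backbone. Any other label loses at least $N^5$ there, so all labels are admissible. No pad has a neighbor with label $0$, and no inner guide has one with label $3$. Moving all pads to $2$ and all inner guides to $1$ therefore preserves optimality. This gives (S1). From now on, we omit the backbone from gains.

\smallskip
\emph{Bridges.} Consider a bridge with depths $d$ on the left and $d'$ on the right. Its label is $-1$, $0$ or $1$. By (\ref{eq:guide}), up to an error of $\bigO(mN^2)$, its gain at $0$ exceeds its gain at $1$ by $N^3(d+M-d')$, and its gain at $-1$ by $N^3(d'+M-d)$. Since $M\ge4$, this gives (S2).

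\smallskip
\emph{Switches.} A switch meets two ramps, and both count at both of its admissible labels. Wires contribute $\bigO(mN^2)$. Apart from this, the first switch gains $N^3/2$ at label $c$. At label $c+1$, it gains $N^3$ if the second switch has label $c+2$, and nothing otherwise. The third switch behaves symmetrically. So the switches are in one of the two states of (S3), and we define $x_\nu$ accordingly.

\smallskip
\emph{Wires.} Consider a wire with target $f$. Other wires and relays contribute $\bigO(mN^2)$ to its gains, and we leave them out. By (\ref{eq:pad}), its gain at label $3$ is $3fN^4+\theta N^3$. Its gain at label $2$ is smaller by $4N^4$. Its gain at a label $j$ with $4\le j<f$ is at most $3(f-1)N^4+\bigO(N^3)$.

At label $f$, the ramps contribute $3fN^4$. For the four wires of $x_\nu$, the switches and stops contribute $N^3$ times
\[
\tfrac32-x_\nu,\qquad1+x_\nu,\qquad2-x_\nu,\qquad\tfrac12+x_\nu,
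\]
respectively. So the gain at $f$ differs from the gain at $3$ by $\pm N^3/2$, and the better of the two labels is the one listed in (S3).

\smallskip
\emph{Relays.} Only two kinds of neighbors affect the choice of a relay. Bridges with label $0$ count at label $1$, and wires with label $3$ count at label $2$. Probes and readers have total weight $\bigO(m)$, and we leave them out.

For every variable, the wires with label $3$ have total weight $3N^2$. Suppose that $i$ variables of the side are deeper than $x_\nu$. Then the three relays of $x_\nu$ meet the following weights, in units of $N^2$:
\[
\begin{array}{l|ccc}
 & r_1 & r_2 & r_3\\
\hline
\text{ballast} & \ 3i+\frac52\ & \ 3i+\frac32\ & \ 3i+\frac12\\[2pt]
\text{wires with label }3\ & \ 3i+3-x_\nu\ & \ 3i+1+x_\nu\ & \ 3i+1-x_\nu
\end{array}
\]
So the two gains differ by $\pm N^2/2$, and again the better label is the one listed in (S3).
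\qed\end{proof}

\begin{lemma}\label{lem:count}
One can compute in polynomial time an integer $C$ such that the following holds for every $x$. Every standard labeling for $x$ keeps fewer than $C+N(\Phi(x)+1)$ edges, and one of them keeps at least $C+N\Phi(x)$ edges.
\end{lemma}
\begin{proof}
Call a quantity \emph{constant} if it is the same in all standard labelings. Call a bundle \emph{fixed} if it is not a switch, wire, relay or probe. The number of kept edges at the backbone is constant, and so is the number between fixed bundles. We go through the remaining edges.

\begin{itemize}
\item Edges between switches and ramps are always kept. In both states, the switches and stops of a variable keep $\frac32N^6$ edges between different bundles.
\item To fixed bundles and switches, a wire vertex keeps $3fN^4+\theta N^3$ edges, plus $N^3/2$ if it is at its target. Each variable has exactly $3N^2$ wire vertices at their targets.
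\item On each side, the wires with label $3$ form a clique of constant size. No two targets are close, so the other wires keep only their internal edges among all edges between wires. For each variable these two wires have weights $N^2$ and $2N^2$.
\item Edges from relays to relays, pads and guides are always kept. To wires and ballasts, a relay vertex keeps a constant number of edges, plus $N^2/2$ if it has label $2$. Each variable has exactly $2N$ relay vertices with label $2$.
\item Edges from probes to readers and ballasts are always kept.
\end{itemize}
All these contributions are constant. What remains are the edges between readers and relays, and the edges from probes to guides, relays and other probes.

Consider an end of a reader or probe whose depth has value $z$. Let $R$ be the weight of the relays it meets on that side. The relays of a variable that are all met have weight $2N$ at each of the labels $1$ and $2$. If no variable owns the depth, each label therefore has weight $R/2$. Otherwise, (S3) shows that the weight is
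\begin{equation}\label{eq:read}
R/2+N(z-\tfrac12)\ \text{ at label }1,\qquad R/2-N(z-\tfrac12)\ \text{ at label }2.
\end{equation}
In particular, the reader of $x_\nu$ keeps $Nc_\nu x_\nu$ edges to relays, up to a constant.

Now consider a probe with ports $d$ and $d+M$, literals $z$ and $z'$, and relay weights $R$ and $R'$. With its deep label, it keeps its edges to all guides and relays on the deep side, and none of those on the shallow side. This number is constant. By changing to label $0$, it gains the inner guides and the relays with label $\pm1$ on the shallow side. It loses the outer guides and the relays with label $\pm2$ on the deep side. By (\ref{eq:guide}) and (\ref{eq:read}), the net change is
\begin{align*}
&N^3(d+M)+\frac R2+N\Bigl(z-\frac12\Bigr)\\
&\quad-\Bigl(N^3(d+M)+\frac{R-R'}2+\frac{R'}2-N\Bigl(z'-\frac12\Bigr)\Bigr)=N(z+z'-1).
\end{align*}
The better of the two labels thus yields a constant plus $N\max\{0,z+z'-1\}=Nzz'$.

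Finally, there are only $\bigO(m^2)<N$ edges between probes. Let $C$ be the sum of all the constants above. It can be read off from any one standard labeling.
\qed\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:hard}.}
Membership in NP is clear. Given an instance of the problem in Lemma~\ref{lem:source}, construct the interval graph above and put $k=|E|-C-N\tau$. If $\Phi(x)\ge\tau$ for some $x$, then Lemma~\ref{lem:count} gives a labeling of cost at most $k$. If $\Phi(x)\le\tau-1$ for all $x$, then by Lemmas~\ref{lem:standard} and~\ref{lem:count}, an optimal labeling keeps fewer than $C+N\tau$ edges. So $\OPT\le k$ if and only if $\max\Phi\ge\tau$.
\qed

\section{Conclusion}

On interval graphs, lengthening the shortest path by edge deletions is NP-complete, in contrast to both vertex deletions~\cite{HLW} and the case of proper interval graphs~\cite{BHK}. Nevertheless, the number of deletions can be approximated within any fixed factor above one in polynomial time, which under the UGC is impossible on general graphs.

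Three questions remain open. The threshold $D$ in our reduction grows with the input, and we do not know the exact complexity for large fixed $D$. We also do not know whether the running time of the scheme can be improved to $f(\eps)\,n^{\bigO(1)}$. Finally, our guarantee for the most vital edges problem exceeds the budget by a factor of $1+\eps$. It would be interesting to know how well the distance can be approximated when the budget must be met exactly.

\end{document}
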